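\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sens}{\mathcal{S}}
\newcommand{\Lv}{L_\infty^v}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Short Proof of Consistency for\\
Differential Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The differential least squares TD-learning algorithm of Devraj,
Kontoyiannis and Meyn estimates the gradient of a value function from one
trajectory of a Markov chain. Their main theorem states that, in steady
state, the estimates converge to the best mean-square approximation in a
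given linear family. We give a short, self-contained proof under the same
assumptions. The gradient of the value function is identified by one
second-moment bound and one line integral. The limit of the algorithm is
then found by grouping the terms of a finite sum according to their time
lag. The argument needs no cutoff functions, no kernel densities, and no
stationary version of the algorithm. It treats discounted and average cost
together, and it gives convergence from every initial condition.
\end{abstract}

\section{Introduction}
\label{s:intro}

In many problems of control and estimation, the gradient of a value function
is more useful than the function itself. The {\em differential Temporal
Difference} (TD) {\em learning} algorithms of Devraj and Meyn~\cite{DM} and
of Devraj, Kontoyiannis and Meyn~\cite{DKM} estimate this gradient directly.
The purpose of this paper is to simplify the proof that they are consistent.

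The setting is a Markov chain on $\R^\ell$ of the form
\begin{equation}
X(t+1)=a(X(t),N(t+1)),\qquad t\ge0,
\label{e:model}
\end{equation}
with $a$ continuous and $\{N(t)\}$ i.i.d.\ in $\R^m$. Its transition
semigroup is $\{P^t\}$, its invariant probability measure is $\pi$, and
$\pi(f)$ stands for $\int f\,d\pi$.

\subsection{Value functions}

Let $c:\R^\ell\to\R$ be a cost function with mean $\eta=\pi(c)$. The
{\em discounted-cost} and {\em relative} value functions are, respectively,
\begin{equation}
h_\beta=\sum_{t=0}^\infty\beta^tP^tc\quad(0<\beta<1),
\qquad
h_1=\sum_{t=0}^\infty(P^tc-\eta).
\label{e:value}
\end{equation}
Throughout, $\beta\in(0,1]$ is fixed, so that both cases are included.

\subsection{Differential TD-learning}

Given basis functions $\psi=(\psi_1,\dots,\psi_d)^\top$, write $\nabla\psi$
for the $\ell\times d$ matrix with columns $\nabla\psi_j$. The differential
least squares TD algorithm, or $\nabla$-LSTD, is meant to find
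\begin{equation}
\theta^*=\argmin_{\theta\in\R^d}\;
\pi\big(\|(\nabla\psi)\theta-\nabla h_\beta\|^2\big),
\label{e:goal}
\end{equation}
where $\|\cdot\|$ is the Euclidean norm (for matrices, the operator norm).
For $\beta<1$ it also estimates $\kappa(\theta^*)$, where
\[
\kappa(\theta)=\eta/(1-\beta)-\pi(\theta^\top\psi)
\]
is the constant that gives $\theta^\top\psi+\kappa(\theta)$ the same mean as
$h_\beta$.

The main theorem of \cite{DKM}, Proposition~3.5 there, asserts that the
stationary version of the algorithm achieves these goals with probability
one. Its proof has two parts. The analytic part is a series representation
for $\nabla h_\beta$. It is obtained from two lemmas on Feller kernels, two
separate truncations of the state space, and a lemma from \cite{Sob} on
limits of gradients. The ergodic part constructs a stationary eligibility
trace from the infinite past, and then uses a time shift to express the
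normal equations for \eqref{e:goal} in terms of that trace. The second part
is already in \cite{DM}, where the details of the first are deferred to other
work. The use of stationary traces is familiar from Tsitsiklis and
Van~Roy~\cite{TVR}.

\subsection{Summary of contributions}

The assumptions below are those of \cite{DKM}. The proof changes as follows.

\smallskip
$(i)$~The whole analytic part is replaced by Lemma~\ref{t:grad}. We regard
the pathwise gradient of $c(X(t))$ as a random function of the initial state.
It is continuous and locally bounded in $L^2$, so its mean is continuous.
Integration along a segment then identifies $\nabla h_\beta$.

\smallskip
$(ii)$~The ergodic part is replaced by Lemma~\ref{t:avg}, which works forward
from time zero. The terms of lag $k$ in the algorithm average to the
contribution of the $k$th term in the series for $\nabla h_\beta$. Neither
the stationary trace nor the time-shift identity is needed.

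\smallskip
$(iii)$~The conclusion, Proposition~\ref{t:main}, is stronger: it holds for
every initial state and every initial trace. The consistency of the
$\nabla$-LSTD($\lambda$) algorithms follows in the same generality.

\smallskip
The tools are classical. Pathwise differentiation justified by uniform
integrability belongs to infinitesimal perturbation analysis~\cite{Gla}, and
integration along a segment is also the device behind
\cite[Lemma~3.6]{Sob}. The rearrangement in $(ii)$ is the passage from the
backward to the forward view of TD-learning~\cite{SB}, and the large lags are
controlled as in the usual proof of Maker's ergodic theorem~\cite{Mak}. The
zero-one law that removes the initial distribution is a form of the harmonic
function argument in \cite[Section~17.1]{MT}. All of these steps are proved
below. Beyond basic integration theory, we quote only Birkhoff's ergodic
theorem and L\'evy's martingale convergence theorem.

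Section~\ref{s:rep} contains the assumptions and the gradient formula. The
main theorem is proved in Section~\ref{s:TD}, the $\nabla$-LSTD($\lambda$)
algorithms are treated in Section~\ref{s:lambda}, and Section~\ref{s:conc}
concludes.

\section{Model and Representations}
\label{s:rep}

\subsection{Markovian model}

Fix a continuous function $v:\R^\ell\to[1,\infty)$, and let $\Lv$ be the space
of measurable $f$ with $\|f\|_v:=\sup_x|f(x)|/v(x)<\infty$.

\medskip\noindent
{\bf Assumption A1:} The chain has a unique invariant probability measure
$\pi$, with $\pi(v)<\infty$, and for some $B_0<\infty$ and $\rho_0\in(0,1)$,
\[
|P^tf(x)-\pi(f)|\le B_0\rho_0^t\|f\|_v\,v(x),
\qquad f\in\Lv,\ x\in\R^\ell,\ t\ge0.
\]

\noindent
{\bf Assumption A2:}
\begin{description}
\item[A2.1:] The sequence $\{N(t)\}$ and the state $X(0)$ are independent.
\item[A2.2:] Each map $a(\cdot,n)$ is $C^1$, and its Jacobian matrix
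satisfies $L:=\sup_{x,n}\|\partial_xa(x,n)\|<\infty$.
\end{description}

We take the sample points to be the sequences
$\omega=(X(0),N(1),N(2),\dots)$, and write $\Prob_x$ or $\Prob_\pi$ for their
law when $X(0)=x$ or $X(0)\sim\pi$. The shift
$\Theta\omega=(X(1),N(2),N(3),\dots)$ preserves $\Prob_\pi$. The following
zero-one law gives its ergodicity and also takes care of the initial
distribution.

\begin{lemma}
\label{t:01}
Suppose that A1 and A2.1 hold. Let $\Gamma$ be an event such that
$\Theta\omega\in\Gamma$ implies $\omega\in\Gamma$. If $\Prob_\pi(\Gamma)>0$,
then $\Prob_x(\Gamma)=1$ for every $x$.
\end{lemma}

\begin{proof}
Let $p(x)=\Prob_x(\Gamma)$ and $\mathcal F_n=\sigma(X(0),N(1),\dots,N(n))$.
Since $\Gamma\supset\Theta^{-(n+t)}\Gamma$, the Markov property and A1 give
\[
\Prob_x(\Gamma\mid\mathcal F_n)\ \ge\ P^tp\,(X(n))
\ \longrightarrow\ \pi(p)=\Prob_\pi(\Gamma),\qquad t\to\infty.
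\]
By L\'evy's theorem, the left side tends a.s.\ to the indicator of $\Gamma$ as
$n\to\infty$. This indicator is therefore positive a.s.
\end{proof}

In particular $\Theta$ is ergodic, so Birkhoff's theorem states that
$T^{-1}\sum_{s=1}^TZ\circ\Theta^s\to\E_\pi[Z]$, $\Prob_\pi$-a.s., for every
integrable $Z$. When $Z=g(X(0),N(1))$ with $g$ finite-valued, the event of
convergence satisfies the hypothesis of Lemma~\ref{t:01}. Hence, for every
initial distribution,
\begin{equation}
\frac1T\sum_{t=1}^Tg(X(t),N(t+1))\longrightarrow
\E_\pi[g(X(0),N(1))]\quad\text{a.s.}
\label{e:LLN}
\end{equation}

\subsection{Representation for the gradient}

Let $\A(t)=\partial_xa(X(t-1),N(t))$. By the chain rule, the Jacobian of
$X(t)$ with respect to $X(0)$ is the {\em sensitivity process}
\[
\Sens(t)=\A(t)\cdots\A(1),\qquad \Sens(0)=I.
\]
Call a function $f:\R^\ell\to\R$ {\em admissible} if it is $C^1$ and both
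$f^2$ and $\|\nabla f\|^2$ belong to $\Lv$. For such $f$, put
\[
Q^t\nabla f\,(x)=\E_x\big[\Sens(t)^\top\nabla f(X(t))\big].
\]

\noindent
{\bf Assumption A3:}
\begin{description}
\item[A3.1:] For all admissible $f$ and $g$,
\[
\sum_{t=0}^\infty
\E_\pi\big|\nabla f(X(t))^\top\Sens(t)\nabla g(X(0))\big|<\infty.
\]
\item[A3.2:] The cost $c$ is admissible, and there are $B_1<\infty$ and
$\rho_1\in(0,1)$ such that $\|Q^t\nabla c\,(x)\|^2\le B_1\rho_1^t\,v(x)$ for
all $x$ and $t$.
\end{description}

\begin{lemma}
\label{t:grad}
Suppose that A1, A2 and A3.2 hold. Then $h_\beta$ is $C^1$,
$\|\nabla h_\beta\|^2\in\Lv$, and, everywhere on $\R^\ell$,
\begin{equation}
\nabla h_\beta=\sum_{t=0}^\infty\beta^tQ^t\nabla c.
\label{e:grad}
\end{equation}
\end{lemma}

\begin{proof}
Let $X^x(t)$ be the solution of \eqref{e:model} started at $x$, with the same
disturbances for all $x$. For each realization the map $x\mapsto c(X^x(t))$
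is $C^1$. Its gradient $D_t(x)$ is the vector $\Sens(t)^\top\nabla c(X(t))$
computed along this path, and has mean $Q^t\nabla c\,(x)$. Choosing $C$ with
$\|\nabla c\|^2\le Cv$, we have by A2.2 and A1,
\begin{equation}
\E\|D_t(x)\|^2\le CL^{2t}P^tv\,(x)\le CL^{2t}\big(\pi(v)+B_0v(x)\big).
\label{e:L2}
\end{equation}
If $x_n\to x$, then $D_t(x_n)\to D_t(x)$ pointwise. By \eqref{e:L2} this
sequence is bounded in $L^2$, hence uniformly integrable, so the means
converge as well. Thus each $Q^t\nabla c$ is continuous. By A3.2 the series in
\eqref{e:grad} converges uniformly on compact sets, so its sum $G$ is
continuous, and $\|G\|\le\sqrt{B_1v}/(1-\sqrt{\rho_1})$.

The series \eqref{e:value} converge by A1, and $\eta$ cancels on taking
differences. So for all $x,y\in\R^\ell$,
\[
h_\beta(x+y)-h_\beta(x)
=\sum_{t=0}^\infty\beta^t\,\E\int_0^1y^\top D_t(x+uy)\,du
=\int_0^1y^\top G(x+uy)\,du.
\]
In the last step, Fubini's theorem applies to each term by \eqref{e:L2}, and
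the sum then passes under the integral by uniform convergence. Since $G$ is
continuous, the right side is $y^\top G(x)+o(\|y\|)$.
\end{proof}

\noindent
{\em Remark.} The continuity of $Q^t\nabla c$ is deduced in
\cite[Lemma~A.2]{DKM} from the assertion that the kernel $Q^t(x,dy)$ has a
continuous density with respect to $P^t(x,dy)$. Such a density need not
exist. Take $X(t+1)=N(t+1)X(t)$ on $\R$, with $N(t)$ uniform on
$\{0,\frac12\}$. Then A1--A3 hold with $v\equiv1$ and any admissible $c$. But
for $t=1$ the density satisfies $q(x,0)=0$ and $q(x,x/2)=\frac12$ for all
$x\ne0$, so it is discontinuous at the origin. The proof above avoids this
step.

\section{Differential LSTD-Learning}
\label{s:TD}

\subsection{The differential LSTD algorithm}

Algorithm~\ref{a:dLSTD} is the algorithm of \cite{DKM}, including the two
recursions that estimate $\kappa(\theta^*)$. The gain is $\alpha_t=1/t$, and a
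pseudo-inverse is used whenever $M(t)$ is singular. The matrix $\varphi(t)$ is
called the {\em trace}.

\begin{algorithm}[H]
\caption{\em $\nabla$-LSTD algorithm}
\label{a:dLSTD}
\begin{algorithmic}[1]
\Require $\varphi(0)\in\R^{\ell\times d}$, $b(0)\in\R^d$,
$M(0)\in\R^{d\times d}$, and $\eta(0),\bar h(0)\in\R$
\For{$t=1,2,\dots$}
\State $\varphi(t)=\beta\A(t)\varphi(t-1)+\nabla\psi(X(t))$
\State $b(t)=(1-\alpha_t)b(t-1)+\alpha_t\,\varphi(t)^\top\nabla c(X(t))$
\State $M(t)=(1-\alpha_t)M(t-1)
+\alpha_t\nabla\psi(X(t))^\top\nabla\psi(X(t))$
\State $\theta(t)=M(t)^{-1}b(t)$
\State $\eta(t)=(1-\alpha_t)\eta(t-1)+\alpha_t\,c(X(t))$
\State $\bar h(t)=(1-\alpha_t)\bar h(t-1)+\alpha_t\,\theta(t)^\top\psi(X(t))$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Derivation and analysis}

The following is \cite[Proposition~3.5]{DKM}, together with its extension to
average cost, and with the hypothesis of stationarity removed.

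\begin{proposition}
\label{t:main}
Suppose that A1--A3 hold, that each $\psi_j$ is admissible, and that
$M:=\pi\big((\nabla\psi)^\top\nabla\psi\big)$ has full rank. Let
$0<\beta\le1$. Then \eqref{e:goal} has a unique solution $\theta^*$. For any
distribution of $X(0)$, the following limits hold with probability one,
simultaneously for all initial values in Algorithm~\ref{a:dLSTD}:
\[
\theta(t)\to\theta^*,\qquad
\eta(t)\to\eta,\qquad
\bar h(t)\to\pi(\theta^{*\top}\psi).
\]
Consequently $\eta(t)/(1-\beta)-\bar h(t)\to\kappa(\theta^*)$ when $\beta<1$.
\end{proposition}

The main step is to find the limit of $b(t)$. With Section~\ref{s:lambda} in
mind, we do this for a trace with an arbitrary factor $\gamma\in[0,1]$:
\begin{equation}
\zeta(t)=\gamma\A(t)\zeta(t-1)+\nabla\psi(X(t)).
\label{e:trace}
\end{equation}

\begin{lemma}
\label{t:avg}
Suppose that A1, A2 and A3.1 hold, and that $f$ and each $\psi_j$ are
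admissible. For any distribution of $X(0)$, with probability one, for all
$\zeta(0)$,
\begin{equation}
\frac1T\sum_{t=1}^T\zeta(t)^\top\nabla f(X(t))
\longrightarrow
\sum_{k=0}^\infty\gamma^k\,\pi\big((\nabla\psi)^\top Q^k\nabla f\big).
\label{e:avg}
\end{equation}
\end{lemma}

\begin{proof}
First let $X(0)\sim\pi$, and put
\[
Y_k=\gamma^k\,\nabla\psi(X(0))^\top\Sens(k)^\top\nabla f(X(k)).
\]
Conditioning on $X(0)$ shows that $\E_\pi[Y_k]$ is the $k$th term of the
series in \eqref{e:avg}, and A3.1 gives $\sum_k\E_\pi\|Y_k\|<\infty$. The
solution of \eqref{e:trace} is
\[
\zeta(t)=\gamma^t\Sens(t)\zeta(0)
+\sum_{s=1}^t\gamma^{t-s}\A(t)\cdots\A(s+1)\nabla\psi(X(s)).
\]
Grouping terms by the lag $k=t-s$, we obtain
\begin{equation}
\sum_{t=1}^T\zeta(t)^\top\nabla f(X(t))
=\zeta(0)^\top\sum_{t=1}^T\gamma^t\Sens(t)^\top\nabla f(X(t))
+\sum_{k=0}^{T-1}\sum_{s=1}^{T-k}Y_k\circ\Theta^s.
\label{e:lag}
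\end{equation}

Apply A3.1 with $g(x)=\arctan x_i$, whose gradient is a nonzero multiple of
the $i$th unit vector. It shows that the $i$th coordinate of
$\Sens(t)^\top\nabla f(X(t))$ is a.s.\ absolutely summable in $t$. So the
first sum on the right of \eqref{e:lag} is a.s.\ bounded in $T$, and
$\zeta(0)$ has no effect on the limit.

For the double sum, Birkhoff's theorem gives, a.s., for all $k$ and $K$,
\[
\frac1T\sum_{s=1}^{T-k}Y_k\circ\Theta^s\to\E_\pi[Y_k],
\qquad
\frac1T\sum_{s=1}^T\sum_{k>K}\|Y_k\|\circ\Theta^s\to
\varepsilon_K:=\sum_{k>K}\E_\pi\|Y_k\|.
\]
Use the first limit for the lags $k\le K$, and the second to bound the others.
After division by $T$, the double sum is within $2\varepsilon_K+o(1)$ of
$\sum_k\E_\pi[Y_k]$. Since $\varepsilon_K\to0$, the claim holds under
$\Prob_\pi$.

Finally, let $\Gamma$ be the set of $\omega$ for which \eqref{e:avg} holds for
all $\zeta(0)$. It is measurable, because the averages are affine in
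$\zeta(0)$ and so only finitely many values need be tested. From time $1$ on,
a trace along $\omega$ is a trace along $\Theta\omega$ with initial value
$\zeta(1)$. Hence $\Theta\omega\in\Gamma$ implies $\omega\in\Gamma$, and
Lemma~\ref{t:01} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{t:main}]
By Lemma~\ref{t:grad} the objective in \eqref{e:goal} is finite. It equals
$\theta^\top M\theta-2b^\top\theta$ plus a constant, where
$b:=\pi\big((\nabla\psi)^\top\nabla h_\beta\big)$. Since $M$ is positive
definite, the unique minimizer is $\theta^*=M^{-1}b$.

With $\alpha_t=1/t$, each of $b(T)$, $M(T)$, $\eta(T)$ and $\bar h(T)$ is the
average of its first $T$ inputs. So \eqref{e:LLN} gives $M(T)\to M$ and
$\eta(T)\to\eta$. Lemma~\ref{t:avg} with $f=c$ and $\gamma=\beta$, followed by
Lemma~\ref{t:grad}, gives
\[
b(T)\longrightarrow
\sum_{k=0}^\infty\beta^k\pi\big((\nabla\psi)^\top Q^k\nabla c\big)
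=\pi\big((\nabla\psi)^\top\nabla h_\beta\big)=b.
\]
The sum passes under $\pi$ because, by A3.2, the $k$th integrand is bounded by
a constant times $\rho_1^{k/2}v$. Thus $M(T)$ is eventually invertible, and
$\theta(T)\to\theta^*$.

Lastly, \eqref{e:LLN} applied to $\psi$ and $\|\psi\|$ shows that, for each
$n$,
\[
\limsup_{T\to\infty}\big|\bar h(T)-\pi(\theta^{*\top}\psi)\big|
\le\pi(\|\psi\|)\,\sup_{t\ge n}\|\theta(t)-\theta^*\|,
\]
and the right side vanishes as $n\to\infty$.
\end{proof}

\subsection{The stationary setting}

The null set in Proposition~\ref{t:main} does not depend on $\varphi(0)$. The
result therefore covers random initial traces, and in particular the
stationary one considered in \cite{DKM}.

The existence of a stationary trace was not used, but it is easy to check.
Extend the stationary process $\{(X(t),N(t))\}$ to all $t\in\mathbb Z$, and
set
\begin{equation}
\zeta^\circ(t)=\sum_{k=0}^\infty
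\gamma^k\A(t)\cdots\A(t-k+1)\nabla\psi(X(t-k)).
\label{e:stat}
\end{equation}
By stationarity and A3.1 with $f(x)=\arctan x_i$ and $g=\psi_j$, the $(i,j)$
entry of this series, divided by $1+X_i(t)^2$, converges absolutely a.s. So
$\zeta^\circ$ is well defined. It is stationary jointly with the chain, and it
solves \eqref{e:trace}.

\section{Differential LSTD($\lambda$)-Learning}
\label{s:lambda}

Lemma~\ref{t:avg} also yields the convergence results of
\cite[Section~4]{DKM}. Fix $\lambda\in[0,1]$, take $\gamma=\beta\lambda$ in
\eqref{e:trace} and \eqref{e:stat}, and write
\[
\Delta(t)=\nabla\psi(X(t))-\beta\A(t+1)^\top\nabla\psi(X(t+1)).
\]
The $\nabla$-LSTD($\lambda$) estimate is $M_\lambda(T)^{-1}b_\lambda(T)$,
where
\[
M_\lambda(T)=\frac1T\sum_{t=1}^T\zeta(t)^\top\Delta(t),
\qquad
b_\lambda(T)=\frac1T\sum_{t=1}^T\zeta(t)^\top\nabla c(X(t)).
\]
Its target is the solution of the Galerkin equation
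\begin{equation}
\E\big[\zeta^\circ(t)^\top\big(\nabla c(X(t))-\Delta(t)\theta\big)\big]=0.
\label{e:gal}
\end{equation}
This reads $M_\lambda\theta=b_\lambda$, with
$M_\lambda=\E[\zeta^\circ(t)^\top\Delta(t)]$ and
$b_\lambda=\E[\zeta^\circ(t)^\top\nabla c(X(t))]$.\footnote{The matrices
displayed in \cite{DKM} are the transposes of $M_\lambda(T)$ and $M_\lambda$.
We use the order that matches \eqref{e:gal}. With the other order,
Proposition~\ref{t:lambda} gives the limit $(M_\lambda^\top)^{-1}b_\lambda$.
The two limits agree when $\lambda=1$.}

\begin{proposition}
\label{t:lambda}
Suppose that A1--A3 hold and that each $\psi_j$ is admissible. For any
distribution of $X(0)$, with probability one, $M_\lambda(T)\to M_\lambda$ and
$b_\lambda(T)\to b_\lambda$ for all $\zeta(0)$. Hence, if $M_\lambda$ has full
rank, the estimates converge to the solution of \eqref{e:gal}. Moreover
$M_1=M$ and $b_1=b$, so for $\lambda=1$ this solution is $\theta^*$.
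\end{proposition}

\begin{proof}
By A3.1 we may substitute \eqref{e:stat} in
$\E[\zeta^\circ(t)^\top\nabla f(X(t))]$ and integrate term by term. By
stationarity, the result is the series in \eqref{e:avg}. Taking $f=c$ gives
$b_\lambda(T)\to b_\lambda$, and also $b_1=b$.

Put $U(t)=\zeta(t)^\top\nabla\psi(X(t))$ and
$V(t)=\nabla\psi(X(t))^\top\nabla\psi(X(t))$. Their averages converge to their
steady-state means, by Lemma~\ref{t:avg} with $f=\psi_j$ and by \eqref{e:LLN}.
Every solution of \eqref{e:trace}, including $\zeta^\circ$, satisfies
\[
\lambda\,\zeta(t)^\top\Delta(t)=\lambda U(t)-U(t+1)+V(t+1).
\]
This proves $M_\lambda(T)\to M_\lambda$ for $\lambda>0$. When $\lambda=1$ the
steady-state means of the two $U$ terms cancel, leaving $M_1=M$. When
$\lambda=0$ and $t\ge1$, the matrix $\zeta(t)^\top\Delta(t)$ is a fixed
function of $(X(t),N(t+1))$, integrable in steady state by A3.1, and
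\eqref{e:LLN} applies directly.
\end{proof}

\section{Conclusions}
\label{s:conc}

Consistency of $\nabla$-LSTD comes from evaluating the series
$\sum_k\beta^k\pi\big((\nabla\psi)^\top Q^k\nabla c\big)$ in two ways. Under
A3.2 it is the right side of the normal equations for \eqref{e:goal}, and
under A3.1 it is the limit of $b(t)$. Neither evaluation requires $\beta<1$ or
a stationary start.

The argument concerns almost sure convergence only. The asymptotic variance,
which is also discussed in \cite{DKM}, involves second moments of the
variables $Y_k$ and is not addressed here. It would be of interest to find
conditions under which the decomposition \eqref{e:lag} gives a central limit
theorem with variance bounded uniformly in $\beta$.

\end{document}
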